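\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\DeclareMathOperator{\OPT}{OPT}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\cost}{cost}

\title{Can a Single Quartic Solve Weighted Low Rank Approximation\\ in Almost Linear Time?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Weighted low-rank approximation takes $n\times n$ matrices $A$ and $W$ and asks for $U,V\in\R^{n\times k}$ that make $\|W\circ(UV^\top-A)\|_F^2$ small. A theorem of Li, Liang, Shi and Song gives a $(1+\epsilon)$-approximation in $n^{1+o(1)}$ time when $W$ and $W\circ A$ have few distinct rows and columns. Its proof uses Gaussian sketches, Cramer's rule, guessed ranks and repeated binary search. We give a short proof. Two applications of the Eckart--Young inequality confine $U$ and $V$ to small subspaces that can be computed in advance, and what remains is one unconstrained polynomial of degree four. The resulting algorithm is deterministic and covers a wider range of parameters.
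\end{abstract}

\section{INTRODUCTION}\label{sec:intro}

Weighted low-rank approximation \cite{sj03} fits a low-rank matrix to data whose entries are of unequal importance. Equal weights give principal component analysis, and weights in $\{0,1\}$ give matrix completion. Writing $\circ$ for the entrywise product, the problem is the following.

\begin{definition}\label{def:problem}
For $A,W\in\R^{n\times n}$ and $1\le k\le n$, let $\OPT:=\inf_{\rank(X)\le k}\|W\circ(X-A)\|_F^2$. A $(1+\epsilon)$-approximate solution is a pair $U,V\in\R^{n\times k}$ with
\begin{align*}
\|W\circ(UV^\top-A)\|_F^2\le(1+\epsilon)\OPT .
\end{align*}
\end{definition}

Such a pair exists unless the infimum is zero and is not attained. The problem is NP-hard in general \cite{gg11}, but it is fixed-parameter tractable when $W$ has few distinct rows and columns \cite{rsw16}. Li, Liang, Shi and Song \cite{llss25} bring the running time down to almost linear in $n$ when $W\circ A$ also has few distinct rows and columns. Both arguments write the factors as rational functions of an unknown random sketch, and much of their work goes into handling those functions. This suggests a question.
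\begin{center}
{\it Can the factors be written as linear functions of equally few unknowns?}
\end{center}
They can, and this gives a short proof of the main theorem of \cite{llss25}. As in that paper's proof, the algorithm knows which rows are equal and which columns are equal. Section~\ref{sec:model} shows that no subquadratic algorithm exists with access to the entries alone.

\begin{theorem}[Main result; cf.\ {\cite[Theorem 1.2]{llss25}}]\label{thm:main}
Let $A,W$ be $n\times n$ matrices with entries of at most $n^\gamma$ bits, where $\gamma=o(1)$. Suppose that $W$ has at most $r$ distinct rows and at most $r$ distinct columns, and that $W\circ A$ has at most $rp$ of each, where $p=n^{o(1)}$. Suppose that $k^2r=O(\log n/\log\log n)$, or merely that $k^2r=o(\log n)$. Then for every constant $\epsilon>0$, a deterministic algorithm finds a $(1+\epsilon)$-approximate solution, whenever one exists, in $n^{1+o(1)}$ time.
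\end{theorem}

In \cite{llss25} the optimum is written as a minimum, so a solution exists in their setting. Following their Definition 3.6 and Theorem 7.1, we read ``rank $k$'' as ``of the form $UV^\top$ with $U,V\in\R^{n\times k}$''. Remark~\ref{rem:rank} covers the reading ``rank exactly $k$'' as well.

\paragraph{Comparison with Previous Works.}
We keep two ideas from earlier proofs. One is to leave only $O(k^2r/\epsilon)$ unknowns for a general polynomial solver \cite{rsw16}, and the other is to merge equal rows and columns \cite{llss25}. The difficulty lies in reaching so few unknowns. Even after merging there can be $krp$ of them, too many for a solver that is exponential in their number.

The earlier proofs sketch two families of regression problems, guess the ranks of the sketches, solve by Cramer's rule and clear $2r$ determinants from the denominators. They then bound the optimum from below through \cite{jpt13}, search for its value, and search again for each entry of the factors. We replace the whole reduction by one projection inequality, Lemma~\ref{lem:project}. Our factors are linear in the unknowns, so they are read off from the solver's point by a matrix product. Apart from linear algebra, the only tool we import is the general solver.

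The lower degree also affects the running time. The system in \cite{llss25} has degree $O(kr)$, so the solver's bound is $(kr)^{O(k^2r/\epsilon)}$. This is the $\widetilde O$ in the exponent at the end of the proof of their Theorem 6.1. At the endpoint $k^2r=\Theta(\log n/\log\log n)$, that estimate is $n^{\Theta(1)}$ rather than $n^{o(1)}$. Degree four gives $2^{O(k^2r/\epsilon)}$, which covers the endpoint.

\medskip
{\bf Roadmap.}
Section~\ref{sec:related} discusses related work, and Section~\ref{sec:prelim} fixes the model and the standard tools. Section~\ref{sec:warmup} proves the projection inequality. Section~\ref{sec:few} reduces the number of unknowns and the size of the matrices. Section~\ref{sec:recover} proves Theorem~\ref{thm:main}, and Section~\ref{sec:conclusion} concludes.

\section{RELATED WORK}\label{sec:related}

\subsection{Weighted Low Rank Approximation}
Razenshteyn, Song and Woodruff \cite{rsw16} introduced the combination of sketching and polynomial solvers for this problem. Ban, Woodruff and Zhang \cite{bwz19} extended it to a regularized objective, and \cite{llss25} adapted it to the present setting. Simple algorithms are known when the output may have rank above $k$ \cite{mmw21,wy24}. In particular, Woodruff and Yasuda \cite{wy24} bound the weighted cost from below by the trailing singular values of $W\circ A$. We use that observation on each class of rows separately, and our output has rank at most $k$.

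\subsection{Dimension Reduction by Singular Vectors}
Feldman, Schmidt and Sohler \cite{fss13} showed that a few leading singular vectors suffice for unweighted constrained rank-$k$ problems. Cohen, Elder, Musco, Musco and Persu \cite{cemmp15} reduced their number to $\lceil k/\epsilon\rceil$. Clarkson and Woodruff \cite{cw17} used projections with small spectral residual to restrict an unweighted problem on both sides; see also \cite{bcw20}. Lemma~\ref{lem:project} is a variant of these arguments, and we prove it in full. Our contribution is to apply it class by class, so that the weighted problem becomes a small quartic.

\section{PRELIMINARY}\label{sec:prelim}

We write $\|C\|$ for the spectral norm and $\|C\|_F$ for the Frobenius norm. The singular values of $C$ are $\sigma_1(C)\ge\sigma_2(C)\ge\cdots$, continued by zeros. The submatrix formed by the rows in a set $S$ is $C_S$. For matrices $W,B,X$ of the same shape, put
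\begin{align*}
\cost_{W,B}(X):=\|W\circ X-B\|_F^2 .
\end{align*}
The objective in Definition~\ref{def:problem} is the case $B=W\circ A$.

\subsection{Input and Output}\label{sec:model}

\begin{definition}[Types]\label{def:types}
Two row indices have the same type if their rows agree both in $W$ and in $W\circ A$. Column types are defined in the same way.
\end{definition}

In Theorem~\ref{thm:main} there are at most $r^2p$ row types and at most $r^2p$ column types. The algorithm receives the partitions into types and has random access to the entries of $A$ and $W$, which are rational.

These partitions are the groups $g_{1,i,j}$ and $g_{2,i,j}$ that the proof of \cite[Theorem 6.1]{llss25} uses at no charge. Some such information is necessary. Let $W$ be the all-ones matrix, let $k=2$, and let $A=W+e_ie_j^\top$ for a uniformly random $(i,j)$. Then $r=1$, $p=2$ and $\OPT=0$, so a correct output reveals $(i,j)$. An algorithm that only reads $q$ entries finds $(i,j)$ with probability at most $(q+1)/n^2$.

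Our output is rational when $\OPT>0$. When $\OPT=0$ no error is allowed, and we output exact algebraic numbers in the form given in Theorem~\ref{thm:bpr}.

\subsection{Linear Algebra Tools}

\begin{fact}[Eckart--Young \cite{ey36}]\label{fact:ey}
If $\rank(M)\le k$, then $\|M-C\|_F^2\ge\sum_{i>k}\sigma_i(C)^2\ge\|C\|_F^2-k\|C\|^2$.
\end{fact}

\begin{fact}[Completing squares; see {\cite[Section 2]{dp23}} for the running time]\label{fact:squares}
Given a rational symmetric matrix $G$, symmetric Gaussian elimination finds in polynomial time rational numbers $d_i$ and linearly independent rational vectors $\ell_i$ with $G=\sum_i d_i\ell_i\ell_i^\top$. By Sylvester's law of inertia, the number of positive $d_i$ equals the number of positive eigenvalues of $G$.
\end{fact}

\subsection{Polynomial Solver}

We use the textbook algorithms for quantifier elimination and sample points, for a single polynomial of constant degree.

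\begin{theorem}[{\cite[Theorems 14.16 and 13.22]{bpr06}}]\label{thm:bpr}
Let $f\in\Z[x_1,\dots,x_v]$ have degree at most $4$ and coefficients of at most $\tau$ bits. Each of the following can be done deterministically in $2^{O(v)}\poly(\tau)$ bit operations.
\begin{itemize}
\item {\bf Part 1.} Describe $\{t\in\R:\exists x\in\R^v,\ f(x)\le t\}$ by a Boolean combination of sign conditions on polynomials in $\Z[t]$.
\item {\bf Part 2.} Decide whether $f(x)\le0$ has a real solution, and if so output one in the form $x_i=g_i(\theta)/g_0(\theta)$. Here $h,g_0,\dots,g_v\in\Z[z]$, the polynomials $h$ and $g_0$ are coprime, and $\theta$ is a specified real root of $h$.
\end{itemize}
\end{theorem}

The form we need is a routine consequence.

\begin{lemma}\label{lem:solver}
Let $f\in\Q[x_1,\dots,x_v]$ be nonnegative and of degree at most $4$, and let $\mu:=\inf f$. Let $\delta\in(0,1)$ be rational, and suppose that $\delta$ and the coefficients of $f$ have at most $\tau$ bits. In $2^{O(v)}\poly(\tau)$ time we can find $x$ with $f(x)\le(1+\delta)\mu$, or report that there is none. If $\mu>0$, the point found is rational.
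\end{lemma}

\begin{proof}
Clear denominators. The set in Part 1 is a half-line with endpoint $\mu$. Hence $\mu$ is a root of a nonzero polynomial in its description, and univariate root isolation identifies it. If $\mu=0$, apply Part 2 to $f$.

If $\mu>0$, Cauchy's root bound gives $2^{-T}\le\mu\le2^T$ with $T=2^{O(v)}\poly(\tau)$. Choose a rational $t\in(\mu,(1+\delta/2)\mu]$ of $O(T)$ bits, and apply Part 2 to $f-t$, with denominators cleared, to obtain $x$. Each $x_i$ is a root of the nonzero polynomial $\mathrm{Res}_z(h,yg_0-g_i)\in\Z[y]$, so $|x_i|\le2^T$ for a larger $T$ of the same form. Thus $\|\nabla f\|\le2^{O(T)}$ within distance $1$ of $x$, and rounding $x$ to $O(T)$ binary places changes $f$ by at most $\delta\mu/2$.
\end{proof}

\section{WARMUP}\label{sec:warmup}

We begin without weights. From now on, $\delta\in(0,1)$ and $s:=k+\lceil 2k/\delta\rceil$. The next lemma says that one fixed projection can be applied to every rank-$k$ approximation of $C$ at little extra cost.

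\begin{lemma}\label{lem:project}
Let $P$ be an orthogonal projection such that
\begin{align}\label{eq:residual}
\|(I-P)C\|^2\le2\,\sigma_{s+1}(C)^2 .
\end{align}
Then $\|PM-C\|_F^2\le(1+\delta)\|M-C\|_F^2$ for every $M$ of rank at most $k$.
\end{lemma}

\begin{proof}
Let $N:=I-P$. The decompositions $PM-C=P(M-C)-NC$ and $M-C=P(M-C)+N(M-C)$ are orthogonal. Therefore
\begin{align*}
\|PM-C\|_F^2-\|M-C\|_F^2
= & ~ \|NC\|_F^2-\|NM-NC\|_F^2\\
\le & ~ k\|NC\|^2\\
\le & ~ \delta(s-k)\,\sigma_{s+1}(C)^2\\
\le & ~ \delta\|M-C\|_F^2 .
\end{align*}
The second step is Fact~\ref{fact:ey} for $NM$ and $NC$. The third uses \eqref{eq:residual} and $2k\le\delta(s-k)$. The last is Fact~\ref{fact:ey} for $M$ and $C$, since $\sigma_{k+1}(C),\dots,\sigma_s(C)$ are all at least $\sigma_{s+1}(C)$.
\end{proof}

The projection onto the top $s$ left singular vectors of $C$ satisfies \eqref{eq:residual}. The spare factor $2$ lets us use rational vectors instead.

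\begin{lemma}\label{lem:basis}
Given a rational matrix $C$, we can compute a rational matrix $L$ with $s$ columns such that the orthogonal projection $P$ onto its column space satisfies \eqref{eq:residual}. The time is polynomial in $s$ and the bit size of $C$.
\end{lemma}

\begin{proof}
For rational $\lambda\ge0$, write $CC^\top-\lambda I=\sum_id_i\ell_i\ell_i^\top$ by Fact~\ref{fact:squares}. Call $\lambda$ good if at most $s$ of the $d_i$ are positive. This happens exactly when $\lambda\ge\sigma_{s+1}(C)^2$. For good $\lambda$, let $L$ consist of the $\ell_i$ with $d_i>0$, padded with zero columns. Every $x$ orthogonal to these vectors has $\|C^\top x\|^2\le\lambda\|x\|^2$, so $\|(I-P)C\|^2\le\lambda$.

It remains to find a good $\lambda\le2\sigma_{s+1}(C)^2$. Scale $C$ to be integral, let $m$ be its number of rows, and let $K:=2+\|C\|_F^2$. The nonzero eigenvalues of $CC^\top$ are at most $K$. Their product is a positive integer, being a coefficient of the characteristic polynomial up to sign, so each is at least $K^{-m}$. Hence the first good value in the list $0,K^{-m},2K^{-m},4K^{-m},\dots$ works, and it appears within $O(m\log K)$ trials.
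\end{proof}

\section{FEW DISTINCT ROWS AND COLUMNS}\label{sec:few}

On rows that share a weight vector, the weights act by multiplication on the right, and so they commute with a projection acting on the left. This carries Lemma~\ref{lem:project} over to the weighted problem.

\begin{theorem}\label{thm:subspaces}
Let $W,B\in\Q^{m_1\times m_2}$, where $W$ has at most $r$ distinct rows and at most $r$ distinct columns. In time polynomial in $r$, $s$ and the bit size of $W$ and $B$, we can compute $L\in\Q^{m_1\times rs}$ and $R\in\Q^{m_2\times rs}$ with the following property. For every $X$ of rank at most $k$, there are $Y,Z\in\R^{rs\times k}$ with
\begin{align*}
\cost_{W,B}\big((LY)(RZ)^\top\big)\le(1+\delta)^2\cost_{W,B}(X).
\end{align*}
\end{theorem}

\begin{proof}
Partition the rows into at most $r$ classes $S_a$, so that all rows of $W$ in $S_a$ equal one vector $w_a$. Order the rows class by class. Apply Lemma~\ref{lem:basis} to each $B_{S_a}$ to get $L_a$ and $P_a$. Let $L$ and $P$ be block diagonal with these blocks, and pad $L$ with zero columns if there are fewer than $r$ classes. Then $P$ projects onto the column space of $L$.

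Let $\rank(X)\le k$ and put $M_a:=X_{S_a}\diag(w_a)$. This matrix has rank at most $k$, and
\begin{align*}
(W\circ X)_{S_a}=M_a,\qquad (W\circ(PX))_{S_a}=P_aM_a .
\end{align*}
By Lemma~\ref{lem:project},
\begin{align*}
\cost_{W,B}(PX)=\sum_a\|P_aM_a-B_{S_a}\|_F^2\le(1+\delta)\sum_a\|M_a-B_{S_a}\|_F^2=(1+\delta)\cost_{W,B}(X).
\end{align*}

The same construction for $W^\top$ and $B^\top$ gives $R$ and the projection $Q$ onto its column space, with $\cost_{W,B}(X'Q)\le(1+\delta)\cost_{W,B}(X')$ whenever $\rank(X')\le k$. Taking $X'=PX$ yields $\cost_{W,B}(PXQ)\le(1+\delta)^2\cost_{W,B}(X)$. Finally, write $X=UV^\top$ with $k$ columns in each factor. Then $PXQ=(PU)(QV)^\top$, where $PU=LY$ and $QV=RZ$ for some $Y$ and $Z$.
\end{proof}

The assumption on $W\circ A$ is needed only to make the matrices small.

\begin{lemma}\label{lem:merge}
Let $W,B\in\R^{n\times n}$ be constant on each block $I_a\times J_b$, where the sets $I_a$ partition the rows and the sets $J_b$ partition the columns. Let $E$ have columns $\mathbf 1_{I_a}/\sqrt{|I_a|}$ and let $F$ have columns $\mathbf 1_{J_b}/\sqrt{|J_b|}$. Let $W'_{a,b}$ be the value of $W$ on $I_a\times J_b$, and let $B':=E^\top BF$. Then
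\begin{itemize}
\item {\bf Part 1.} $\cost_{W,B}(EX'F^\top)=\cost_{W',B'}(X')$ for every $X'$.
\item {\bf Part 2.} $\cost_{W',B'}(E^\top XF)\le\cost_{W,B}(X)$ for every $X$.
\end{itemize}
\end{lemma}

\begin{proof}
Since $W$ and $B$ are constant on blocks, we have $B=EB'F^\top$ and
\begin{align*}
W\circ(EX'F^\top)-B= & ~ E\,(W'\circ X'-B')\,F^\top,\\
W'\circ(E^\top XF)-B'= & ~ E^\top(W\circ X-B)\,F .
\end{align*}
Both $E$ and $F$ have orthonormal columns, so taking Frobenius norms gives the two parts.
\end{proof}

\section{RECOVER A SOLUTION}\label{sec:recover}

We now assemble the algorithm, for all values of the parameters.

\begin{theorem}\label{thm:recover}
Let $A,W\in\Q^{n\times n}$ have entries of at most $H$ bits. Suppose that $W$ has at most $r$ distinct rows and columns and that $W\circ A$ has at most $rp$ distinct rows and columns. For $\epsilon\in(0,1]$, a deterministic algorithm finds a $(1+\epsilon)$-approximate solution, or reports that none exists, in time
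\begin{align*}
n\cdot\poly(p,H,\log n)\cdot2^{O(k^2r/\epsilon)} .
\end{align*}
\end{theorem}

\begin{proof}
Let $B:=W\circ A$ and $\delta:=1/\lceil4/\epsilon\rceil$, so that $(1+\delta)^3\le1+\epsilon$.

\medskip
{\bf Algorithm.}
\begin{enumerate}
\item Split each row type and each column type into $O(\log n)$ sets whose sizes are powers of $4$, following the base-$4$ expansion of its size. Form $E,F,W',B'$ as in Lemma~\ref{lem:merge}. They are rational because the sizes are perfect squares.
\item Apply Theorem~\ref{thm:subspaces} to $W'$ and $B'$ to get $L$ and $R$. This is allowed because $W'$ is a submatrix of $W$, and so has at most $r$ distinct rows and columns.
\item Apply Lemma~\ref{lem:solver} to
\begin{align*}
f(Y,Z):=\big\|W'\circ\big((LY)(RZ)^\top\big)-B'\big\|_F^2 ,
\end{align*}
a polynomial of degree at most $4$ in $2rsk=O(k^2r/\epsilon)$ variables. If it returns a point $(Y,Z)$, output $U:=ELY$ and $V:=FRZ$. Otherwise report that there is no solution.
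\end{enumerate}

{\bf Correctness.}
By Part 1 of Lemma~\ref{lem:merge}, each value $f(Y,Z)$ is the cost of $(ELY)(FRZ)^\top$ in the original problem. By Part 2 and Theorem~\ref{thm:subspaces}, for each $X$ of rank at most $k$ the polynomial $f$ takes a value at most $(1+\delta)^2\cost_{W,B}(X)$. Hence
\begin{align*}
\OPT\le\inf f\le(1+\delta)^2\OPT,
\end{align*}
and $f$ has a zero exactly when some matrix of rank at most $k$ has cost zero. So Step 3 returns a point unless $\OPT$ is zero and not attained, and the output has cost at most $(1+\delta)^3\OPT\le(1+\epsilon)\OPT$.

\medskip
{\bf Running time.}
The matrices $W'$ and $B'$ have $O(r^2p\log n)$ rows and columns. Forming them needs one entry of $W$ and one of $A$ per block, because $B'_{a,b}=\sqrt{|I_a||J_b|}\,W_{i,j}A_{i,j}$ for any $(i,j)\in I_a\times J_b$. Computing $L$, $R$ and the coefficients of $f$ therefore takes $\poly(r,p,k,1/\epsilon,H,\log n)$ time, which also bounds their bit size. The solver then takes $\poly(p,H,\log n)\cdot2^{O(k^2r/\epsilon)}$ time. The factor $n$ arises only in splitting the types and in writing $U$ and $V$, whose rows are scaled rows of $LY$ and $RZ$.
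\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We may assume $\epsilon\le1$. In Theorem~\ref{thm:recover}, both $p$ and $H=n^\gamma$ are $n^{o(1)}$. Since $\epsilon$ is constant and $k^2r=o(\log n)$, so is $2^{O(k^2r/\epsilon)}$.
\end{proof}

\begin{remark}[Rank exactly $k$]\label{rem:rank}
Matrices of rank exactly $k$ are dense among those of rank at most $k$, so they give the same infimum. Suppose one of them attains it, as the statement in \cite{llss25} presumes. Then we can also make the output have rank exactly $k$, with that statement's success probability $0.99$.

Some matrix of cost zero has rank at least $k$: take the minimizer if $\OPT=0$, and $A$ otherwise. Permuting indices within types preserves cost and rank. So we may assume that this matrix has a nonzero $k\times k$ minor inside the submatrix formed by the first $k$ rows and columns of each type (all of them, for smaller types). Fill that submatrix with $A_{i,j}$ where $W_{i,j}\ne0$, and with independent uniform elements of $\{1,\dots,100k\}$ elsewhere. By the Schwartz--Zippel lemma, the filled submatrix has rank at least $k$ with probability at least $0.99$.

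Copy its entries into $UV^\top$ one at a time, and stop as soon as the rank is $k$. No step increases the cost, and each changes the rank by at most one, so rank $k$ is reached. There are $n^{o(1)}$ steps, and every intermediate matrix has $n^{o(1)}$ distinct rows and columns in known positions. Gaussian elimination therefore gives the ranks and the final factorization in $n^{1+o(1)}$ time.
\end{remark}

\section{CONCLUSION}\label{sec:conclusion}

Each class of equally weighted rows or columns needs only $O(k/\epsilon)$ directions, and these can be computed from $W\circ A$ before any optimization. Restricting the factors to those directions leaves a quartic in $O(k^2r/\epsilon)$ variables. Together with the merging of repeated rows and columns, this proves the almost linear bound of \cite{llss25}, without randomness and for all $k^2r=o(\log n)$.

\section{LIMITATIONS}

Like its predecessors, the algorithm calls a solver from real algebraic geometry, and we do not expect it to be practical. We have not optimized the polynomial in $p$ and $H$. In particular, we do not claim the linear dependence on them stated in the intermediate bounds of \cite{llss25}, which Theorem~\ref{thm:main} does not need.

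\section{SOCIETAL IMPACT}

This paper simplifies a mathematical proof. It involves no data or experiments, and we know of no direct societal risk from it.

\begin{thebibliography}{CEMMP15}

\bibitem[BCW20]{bcw20}
A.~Bakshi, N.~Chepurko and D.~P. Woodruff.
Robust and sample optimal algorithms for PSD low-rank approximation.
In \emph{FOCS}, 2020. arXiv:1912.04177.

\bibitem[BPR06]{bpr06}
S.~Basu, R.~Pollack and M.-F. Roy.
\emph{Algorithms in Real Algebraic Geometry}.
Second edition, Springer, 2006.

\bibitem[BWZ19]{bwz19}
F.~Ban, D.~P. Woodruff and Q.~Zhang.
Regularized weighted low rank approximation.
In \emph{NeurIPS}, 2019. arXiv:1911.06958.

\bibitem[CEMMP15]{cemmp15}
M.~B. Cohen, S.~Elder, C.~Musco, C.~Musco and M.~Persu.
Dimensionality reduction for $k$-means clustering and low rank approximation.
In \emph{STOC}, 2015. arXiv:1410.6801.

\bibitem[CW17]{cw17}
K.~L. Clarkson and D.~P. Woodruff.
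Low-rank PSD approximation in input-sparsity time.
In \emph{SODA}, 2017.

\bibitem[DP23]{dp23}
A.~Del Pia.
An approximation algorithm for indefinite mixed integer quadratic programming.
\emph{Mathematical Programming}, 2023. arXiv:2211.16442.

\bibitem[EY36]{ey36}
C.~Eckart and G.~Young.
The approximation of one matrix by another of lower rank.
\emph{Psychometrika}, 1:211--218, 1936.

\bibitem[FSS13]{fss13}
D.~Feldman, M.~Schmidt and C.~Sohler.
Turning big data into tiny data: constant-size coresets for $k$-means, PCA and projective clustering.
In \emph{SODA}, 2013.

\bibitem[GG11]{gg11}
N.~Gillis and F.~Glineur.
Low-rank matrix approximation with weights or missing data is NP-hard.
\emph{SIAM Journal on Matrix Analysis and Applications}, 32(4), 2011. arXiv:1012.0197.

\bibitem[JPT13]{jpt13}
G.~Jeronimo, D.~Perrucci and E.~Tsigaridas.
On the minimum of a polynomial function on a basic closed semialgebraic set and applications.
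\emph{SIAM Journal on Optimization}, 23(1), 2013.

\bibitem[LLSS25]{llss25}
C.~Li, Y.~Liang, Z.~Shi and Z.~Song.
When can we solve the weighted low rank approximation problem in truly subquadratic time?
In \emph{AISTATS}, 2025. arXiv:2502.16912.

\bibitem[MMW21]{mmw21}
C.~Musco, C.~Musco and D.~P. Woodruff.
Simple heuristics yield provable algorithms for masked low-rank approximation.
In \emph{ITCS}, 2021. arXiv:1904.09841.

\bibitem[RSW16]{rsw16}
I.~Razenshteyn, Z.~Song and D.~P. Woodruff.
Weighted low rank approximations with provable guarantees.
In \emph{STOC}, 2016.

\bibitem[SJ03]{sj03}
N.~Srebro and T.~Jaakkola.
Weighted low-rank approximations.
In \emph{ICML}, 2003.

\bibitem[WY24]{wy24}
D.~P. Woodruff and T.~Yasuda.
Reweighted solutions for weighted low rank approximation.
In \emph{ICML}, 2024. arXiv:2406.02431.

\end{thebibliography}

\end{document}
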